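# Feasibility to Every Order for Mixed-Integer Controls on Equidistant Grids under a Lie Bracket Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding a relaxed control on a grid of width $\Delta$ violates vanishing constraints and terminal constraints by $O(\Delta)$. We show that first order is no barrier on equidistant grids. We consider smooth data and a relaxed control that has finitely many transversal forced switches and satisfies a constraint qualification of Mangasarian–Fromovitz type. Suppose that the Lie brackets of length at least $k$ of the strictly admissible modes span the directions of the equality constraints. Then there are binary controls with infeasibility $O(\Delta^k)$ whose states are arbitrarily close to the relaxed state. Under bracket conditions of each length up to $k$ on the modes that the relaxed control uses, the state error is $O(\Delta)$ as well. The rounding is deterministic and needs $O(1/\Delta)$ simulations.

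For analytic systems with a prescribed terminal state and no mixed constraints, we obtain an alternative that is decided by the lower central series of the Lie algebra. Either an open and dense set of reachable targets is met to every order, or almost every target is missed by at least a fixed power of $\Delta$.

## 1. Introduction

Mixed-integer optimal control problems are often solved in two steps. A continuous relaxation is solved first, and its solution is then rounded on a time grid, see [17]. The error analysis rests on a bound for the integrated difference of the two controls. This bound is linear in the grid width, and it passes to the state, the objective, and the constraints. Later work has improved its constant and extended it to mixed state-control constraints [1, 9, 12]. The present article concerns the order to which the constraints can be satisfied.

We consider the partially outer convexified problem class of Manns, Kirches, and Lenders [12], to which we add a terminal constraint:

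$$
\text{(BC}_\delta\text{)}\qquad
\begin{aligned}
\inf_{x,\omega}\ & J(x)\\
\text{s.t. }\ & \dot x(t)=\textstyle\sum_{i=1}^M\omega_i(t)f_i(x(t)) && \text{for a.a. } t\in[0,T],\quad x(0)=x_0,\\
&\omega(t)\in\{e_1,\dots,e_M\} && \text{for a.a. } t\in[0,T],\\
&\omega_i(t)\,c_i(x(t))\ge-\delta && \text{for a.a. } t\in[0,T]\text{ and } 1\le i\le M,\\
&\|r(x(T))\|_\infty\le\delta .
\end{aligned}
$$

The mixed-integer problem itself is (BC$_0$). Its relaxation (RC) arises for $\delta=0$ when $\omega$ is replaced by a *relaxed control*, that is, a measurable function $\alpha$ with values in $\operatorname{conv}\{e_1,\dots,e_M\}$.

The functions $f_i:\mathbb R^n\to\mathbb R^n$, $c_i:\mathbb R^n\to\mathbb R^{n_c}$, and $r:\mathbb R^n\to\mathbb R^{n_r}$ are of class $C^\infty$, and $J$ is continuous on $C([0,T],\mathbb R^n)$. Either kind of constraint may be absent. We assume that the states $x_\alpha$ of all relaxed controls exist on $[0,T]$ and are uniformly bounded. We write

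$$d(\omega,\alpha):=\sup_{t\in[0,T]}\Big\|\int_0^t\omega(s)-\alpha(s)\,\mathrm ds\Big\|_\infty .$$

Our starting point is the following result on the sum-up rounding variant SUR-SOS-VC.

**Proposition 1.1** ([12, Definition 3.3 and Theorem 3.4]). *Given a relaxed control $\alpha$ and a grid with maximal interval length $\Delta$, SUR-SOS-VC computes a binary control $\omega$ that is constant on the grid intervals and satisfies $d(\omega,\alpha)\le\lfloor M/2\rfloor\Delta$. It selects mode $i$ on an interval only if $\alpha_i$ has a positive integral there.*

If $\alpha$ is feasible for (RC), this gives feasibility for (BC$_\delta$) with $\delta=O(\Delta)$. The order of $d(\omega,\alpha)$ cannot be improved, because a binary control departs from a fractional one by order $\Delta$ within a single interval. Feasibility, however, often hinges on finitely many numbers, and exponentially many binary controls are available to tune them. We ask how small $\delta$ can be on a given grid.

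For the approximation of whole reachable sets, orders up to two are known under structural assumptions [10, 16, 19]. For convex control sets, regular targets can be met exactly by piecewise constant controls [4]. This fails for finite control sets, where the reachable set may be a lattice [2]. Higher accuracy from finite alphabets is known for linear problems, namely in $\Sigma\Delta$ quantization [5, 8] and for integer programs with independent random data [3]. We are not aware of an estimate of arbitrary order for general nonlinear switched systems on a fixed horizon and a prescribed grid.

**1.1. Contributions.** We prove that $\delta=O(\Delta^k)$ is attainable on equidistant grids, given transversality at forced switches, a constraint qualification, and a rank condition on the Lie brackets of length at least $k$ (Theorem 3.3). Where at least two modes are strictly admissible, a generic condition on finitely many derivatives makes these brackets span for all $k$ at once (Lemma 2.4).

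For analytic systems with a prescribed terminal state and no mixed constraints, we show that the rank conditions are also necessary for every order to hold on an open set of targets (Theorem 3.5). Examples show that the order $k$ is sharp, that the result fails on general grids, and that no uniform rate beyond all orders exists.

Several ingredients are borrowed. The words used to correct the rounding are those of the semigroup identities of Mal'cev [11] and Neumann and Taylor [14], which generalize the Prouhet–Thue–Morse words. Correcting an error by successively deeper commutators is the idea of the Solovay–Kitaev algorithm [6], although here no inverses are available and the horizon is fixed. Section 6 uses the time change of Dubovitskii and Milyutin [7] and a version of Sussmann's universal inputs [18]. That a constraint qualification excludes a relaxation gap goes back to Warga [20].

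**1.2. Structure of the Article.** Section 2 introduces and motivates the assumptions. Section 3 states the results and derives the feasibility theorem from a rounding theorem. Section 4 gives an application and lower bounds. Section 5 proves the rounding theorem, and Section 6 supplies the constructions that have been deferred. Section 7 proves the alternative for analytic systems, and Section 8 concludes.

**1.3. Notation.** We write $[M]=\{1,\dots,M\}$ and $\Delta=T/N$. The set $\Omega_N$ consists of the binary controls that are constant on the $N$ intervals of length $\Delta$. Inequalities between vectors hold componentwise, $|\cdot|$ is the Euclidean norm, and $\operatorname{supp}$ is the essential support. The transition matrix of the linearized state equation along $x_\alpha$ is $\Phi_\alpha(t,s)$. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$. Constants do not depend on $N$.

## 2. Motivation of the Assumptions

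We fix a control $\alpha$ that is feasible for (RC) and abbreviate $x=x_\alpha$ and $\Phi=\Phi_\alpha$.

**2.1. Forced Switches.** A mixed constraint that can be made strictly feasible is able to absorb the rounding error. No such margin exists if the admissible regions of the modes only share a boundary. The switch must then take place on this boundary and also at a grid point, so it acts as an equality constraint.

**Assumption 2.1** (Forced switches). *We are given $q\ge0$ times $0<\tau_1<\dots<\tau_q<T$. For each $l\in[q]$ there are a smooth function $\psi_l$ with $\psi_l(x(\tau_l))=0$, disjoint sets $S_l^-,S_l^+\subset[M]$, and an open neighborhood $U_l$ of $x(\tau_l)$ on which the following hold.*

1. *For $i\in S_l^\pm$, one component of $c_i$ equals $\pm\psi_l$ and the others are positive.*
2. *For $i\notin S_l^-\cup S_l^+$, some component of $c_i$ is negative.*
3. *For $i\in S_l^-\cup S_l^+$, we have $\nabla\psi_l\cdot f_i>0$.*

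We fix $\rho>0$ such that the intervals $[\tau_l-3\rho,\tau_l+3\rho]\subset(0,T)$ are disjoint and are mapped into $U_l$ by $x$. On such an interval, $\psi_l$ increases strictly along every feasible trajectory close to $x$. The trajectory uses modes from $S_l^-$ before the zero of $\psi_l$ and modes from $S_l^+$ after it.

We denote the components of $r$ by $\psi_{q+1},\dots,\psi_m$ and set $\tau_l=T$ for $l>q$. The equality constraints then read $\psi_l(x(\tau_l))=0$ for $l\in[m]$. Their sensitivity is the matrix $P(t)\in\mathbb R^{m\times n}$ whose $l$-th row is

$$\nabla\psi_l(x(\tau_l))^\top\Phi(\tau_l,t)\ \text{ for } t<\tau_l,\qquad 0\ \text{ for } t\ge\tau_l .$$

**2.2. The Remaining Constraints.** A *variation* is a function $v\in L^\infty((0,T),\mathbb R^M)$ such that $\int_0^T\sum_iv_i\,\mathrm dt=0$, such that $\alpha+\theta v\ge0$ for some $\theta>0$, and such that

$$\operatorname{supp}v_i\subset\operatorname{supp}\alpha_i\cup\{t:c_i(x(t))>0\}\quad\text{for all } i .$$

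The sum $\sum_iv_i$ need not vanish pointwise. It describes a change of the time scale, which moves the switching times. We set

$$y_v(t):=\int_0^t\Phi(t,s)\sum_iv_if_i(x)\,\mathrm ds,\qquad \Psi'v:=\int_0^TP\sum_iv_if_i(x)\,\mathrm dt .$$

**Assumption 2.2** (Constraint qualification).

1. *Every vector in $\mathbb R^m$ equals $\Psi'v$ for some variation $v$.*
2. *There is a variation $v^0$ with $\Psi'v^0=0$ such that $\nabla c_{i,p}(x(t))\cdot y_{v^0}(t)>0$ whenever a component $c_{i,p}(x(t))$ vanishes at some $t\in\operatorname{supp}\alpha_i\setminus\{\tau_1,\dots,\tau_q\}$.*

No structure is imposed on the set of times in the second part.

**2.3. Bracket Conditions.** For $S\subset[M]$ we define

$$\mathcal B_1(S):=\{f_i-f_{i'}:i,i'\in S\},\qquad \mathcal B_{k+1}(S):=\{[X,f_i]:X\in\mathcal B_k(S),\ i\in S\}.$$

Let $\mathcal L_k(S)$ be the linear span of all $\mathcal B_j(S)$ with $j\ge k$. For $k\ge2$ this is the $k$-th term of the lower central series of the Lie algebra $\operatorname{Lie}(S)$ generated by the $f_i$, $i\in S$. We distinguish the used modes $S(t):=\{i:\alpha_i(t)>0\}$ from the strictly admissible modes $A(t):=\{i:c_i(x(t))>0\}$.

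**Definition 2.3.** *Condition* (R$_k$) *holds if $\lambda=0$ is the only vector in $\mathbb R^m$ such that*

$$\lambda^\top P(t)X(x(t))=0\quad\text{for a.a. } t\text{ and all }X\in\mathcal B_k(S(t)).$$

*Condition* (H$_k$) *is the same statement with $\mathcal L_k(A(t))$ in place of $\mathcal B_k(S(t))$.*

Condition (R$_1$) implies Assumption 2.2 (1), as is seen from sums of variations $\varphi\,\alpha_i\alpha_{i'}(e_i-e_{i'})$ with $\varphi\in L^\infty$. Condition (H$_k$) may hold even if $\alpha$ is binary. Both families of conditions can be verified for all $k$ by a finite computation.

**Lemma 2.4.**

1. *Suppose that $\operatorname{Lie}(S)$ spans $\mathbb R^n$ at $\bar x$ and contains a field $Y$ with $Y(\bar x)=0$ and $\det DY(\bar x)\ne0$. Then every $\mathcal L_k(S)$ spans $\mathbb R^n$ at $\bar x$. For $|S|\ge2$, the hypothesis holds for all $n$-jets of the fields at $\bar x$ outside a proper algebraic subset.*
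2. *Let Assumption 2.2 (1) hold and set $\tau_0=0$. If every nonempty interval $(\tau_{l-1},\tau_l)$, $l\in[m]$, contains a time $t$ such that $\mathcal L_k(A(t))$ spans $\mathbb R^n$ at $x(t)$, then* (H$_k$) *holds.*
3. *Let $q=0$ and let $Dr(x(T))$ have full row rank. Suppose that $\alpha\equiv\bar\alpha$ and $x\equiv\bar x$ on some interval. Let $\bar A:=\sum_i\bar\alpha_iDf_i(\bar x)$ be invertible and form a controllable pair with the columns $(f_i-f_{i'})(\bar x)$, $\bar\alpha_i\bar\alpha_{i'}>0$. Then* (R$_k$) *holds for all $k$.*

*Proof.* (1) The first claim follows by iterating $[X,Y](\bar x)=DY(\bar x)X(\bar x)$. For the second, let $1,2\in S$, $X_1=f_2-f_1$, and $X_{\nu+1}=[X_\nu,f_1]$. If $X_1,\dots,X_n$ span at $\bar x$, we subtract a linear combination of them from $f_1$ to obtain $Y$ with $Y(\bar x)=0$. Then $\det DY(\bar x)$ is a rational function of the $n$-jets. It is defined and nonzero for $f_1(y)=\bar A(y-\bar x)$ and $f_2=f_1+b$ if $\bar A$ is invertible and $(\bar A,b)$ is controllable.

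(2) Let $\lambda$ be as in Definition 2.3. On each of the intervals, $\lambda^\top P$ solves the adjoint equation and has a zero. Hence it vanishes a.e. Thus $\lambda$ is orthogonal to all $\Psi'v$, and $\lambda=0$.

(3) Brackets with $Y=\sum_i\bar\alpha_if_i$ show that, on the interval, the span of $\mathcal B_k(S(t))$ at $\bar x$ contains the vectors $\bar A^{k-1}(f_i-f_{i'})(\bar x)$. There we have $\lambda^\top P(t)=pe^{-t\bar A}$ for a row vector $p$. Controllability gives $p\bar A^{k-1}=0$. Hence $p=0$ and $\lambda=0$. ∎

## 3. Statement of the Results

Let $\alpha$ be feasible for (RC) and satisfy Assumption 2.1. The central step is the following rounding theorem. It is stated for sequences because we will apply it to perturbations of $\alpha$ that depend on $N$.

**Theorem 3.1.** *Let* (R$_1$), …, (R$_k$) *hold. Then there is a constant $K$ with the following property. Let $\alpha^N\to\alpha$ in $L^1$ be relaxed controls, and let $\tau_l^N\to\tau_l$ satisfy $\psi_l(x_{\alpha^N}(\tau_l^N))=0$ for $l\in[m]$. Let $n_l\Delta$ be grid points with $|n_l\Delta-\tau_l^N|\le\Delta$. Then for all large $N$ there is $\omega\in\Omega_N$ such that*

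1. *$|\psi_l(x_\omega(n_l\Delta))|\le K\Delta^k$ for all $l\in[m]$,*
2. *$d(\omega,\alpha^N)\le K\Delta$,*
3. *$\operatorname{supp}\omega_i\subset\operatorname{supp}\alpha_i^N+[-K\Delta,K\Delta]$ for all $i\in[M]$,*
4. *$\omega$ equals the output of SUR-SOS-VC for $\alpha^N$ on a neighborhood of the $\tau_l$ that does not depend on $N$.*

*Algorithm 5.1 computes $\omega$ with $O(N)$ exact solutions of the state equation.*

The proof is given in Section 5. The remaining constraints are handled by the next proposition, which is proved in Section 6.

**Proposition 3.2.** *Let Assumption 2.2 hold. Then there are $c,C>0$ and, for all small $\theta>0$, controls $\alpha^\theta$ with states $x^\theta$ that are feasible for (RC) and have the following properties.*

1. *Assumption 2.1 holds for $\alpha^\theta$ with the same $\psi_l$ and $S_l^\pm$, and with times $\tau_l^\theta\to\tau_l$.*
2. *We have $d(\alpha^\theta,\alpha)\le C\theta$, and $\alpha^\theta\to\alpha$ in $L^1$.*
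3. *On $\operatorname{supp}\alpha_i^\theta$ we have $c_i(x^\theta)>0$ except at $\tau^\theta_1,\dots,\tau_q^\theta$, and $c_i(x^\theta)\ge c\theta$ at distance at least $\rho$ from $\tau_1,\dots,\tau_q$.*
4. *If $\alpha$ satisfies* (H$_k$)*, then $\alpha^\theta$ can be chosen to satisfy* (R$_1$), …, (R$_k$)*.*

Together they yield the main result.

**Theorem 3.3.** *Let $\alpha$ be feasible for (RC) and satisfy Assumptions 2.1 and 2.2. Let $k\in\mathbb N$.*

1. *If* (R$_1$), …, (R$_k$) *hold, there is $C$ such that for all large $N$ some $\omega\in\Omega_N$ is feasible for* (BC$_\delta$) *with*
$$\delta=C\Delta^k,\qquad d(\omega,\alpha)+\|x_\omega-x\|_\infty\le C\Delta .$$
2. *If* (H$_k$) *holds, then for every $\varepsilon>0$ there is $C$ such that for all large $N$ some $\omega\in\Omega_N$ is feasible for* (BC$_\delta$) *with*
$$\delta=C\Delta^k,\qquad \|x_\omega-x\|_\infty\le\varepsilon .$$

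*If $q=0$, the mixed constraints hold exactly in both cases.*

*Proof.* (1) Let $K$ be the constant of Theorem 3.1. We set $\alpha^N=\alpha^\theta$ with $\theta=C_1\Delta$, where $C_1$ is fixed below, and apply SUR-SOS-VC to it. By Proposition 1.1, its output uses modes from $S_l^-$ and then modes from $S_l^+$ on $[\tau_l-2\rho,\tau_l+2\rho]$ for $l\in[q]$. The change occurs at a grid point $n_l\Delta$ within distance $\Delta$ of $\tau_l^\theta$. For $l>q$ we set $n_l=N$. Let $\omega$ be given by Theorem 3.1. The estimates on $d(\omega,\alpha)$, on $x_\omega-x$, and on $r$ follow from that theorem, Proposition 3.2 (2), and Lemma A.1.

By Theorem 3.1 (3) and (4), the control $\omega$ also uses $S_l^-$ before and $S_l^+$ after $n_l\Delta$ on $[\tau_l-2\rho,\tau_l+2\rho]$. The function $\psi_l(x_\omega)$ increases there and has modulus at most $K\Delta^k$ at $n_l\Delta$. Thus the mixed constraints are violated by at most $K\Delta^k$ on this interval.

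Outside these intervals, let $\omega_i(t)=1$ and choose $t'\in\operatorname{supp}\alpha_i^\theta$ with $|t-t'|\le K\Delta$. Lemma A.1 and Proposition 3.2 (3) give

$$c_i(x_\omega(t))\ge c_i(x^\theta(t'))-C_2K\Delta\ge(cC_1-C_2K)\Delta .$$

Neither $K$ nor $C_2$ depends on $C_1$, so we may choose $C_1=C_2K/c$.

(2) We fix a small $\theta$ such that $\|x^\theta-x\|_\infty\le\varepsilon/2$ and $\alpha^\theta$ satisfies (R$_1$), …, (R$_k$). For $\alpha^\theta$, Assumption 2.2 (1) follows from (R$_1$), and Assumption 2.2 (2) holds with $v^0=0$ by Proposition 3.2 (3). We apply the first claim to $\alpha^\theta$. ∎

Consequently, the tolerance in the discretized problem may be any power of the grid width.

**Corollary 3.4.** *Let a minimizer of (RC) satisfy Assumptions 2.1 and 2.2 and* (H$_k$) *for all $k$. Then for every $\kappa>0$ the optimal value of* (BC$_\delta$) *over $\Omega_N$ with $\delta=\Delta^\kappa$ converges to the optimal value of (RC).*

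*Proof.* Theorem 3.3 (2) with $k>\kappa$ bounds the upper limit. For the lower limit, let a subsequence of discrete minimizers converge weakly\* to $\beta$. The states converge uniformly by Lemma A.1, so $r(x_\beta(T))=0$. If a component of $c_i(x_\beta)$ is negative on a compact interval, then $\omega_i$ vanishes there for large $N$, and so does $\beta_i$. Hence $\beta$ is feasible for (RC). ∎

For the converse we consider the constraint $x(T)=z$ without mixed constraints. Let $\mathcal R$ and $\mathcal R_N$ be the sets of terminal states of all relaxed controls and of all $\omega\in\Omega_N$, respectively. We abbreviate $\mathcal L_k(y)=\{X(y):X\in\mathcal L_k([M])\}$.

**Theorem 3.5.**

1. *Let $\mathcal L_k(x_0)=\mathbb R^n$ for all $k$. Then there is a set $\mathcal R^\circ\subset\mathcal R$, open in $\mathbb R^n$ and dense in $\mathcal R$, such that $\operatorname{dist}(z,\mathcal R_N)=O(N^{-k})$ for all $z\in\mathcal R^\circ$ and all $k$.*
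2. *Let the $f_i$ be real analytic and let $\mathcal L_k(x_0)\ne\mathbb R^n$ for some $k$. Then there is $\kappa$ such that almost every $z\in\mathbb R^n$ satisfies $\operatorname{dist}(z,\mathcal R_N)\ge N^{-\kappa}$ for all large $N$.*

The proof is given in Section 7.

## 4. A Gear Shifting Problem and Lower Bounds

Let $x$ be the scalar velocity of a vehicle, with $x_0=0$ and $T=2$. Two low gears are admissible for $x\le1$ and one high gear for $x\ge1$, that is, $c_1=c_2=1-x$ and $c_3=x-1$. The accelerations $f_i\ge1$ are smooth and bounded.

Every feasible relaxed control has one forced switch, at a time $\tau_1\le1$. Assumption 2.2 (1) follows from the variations $\pm\big(\chi_{[0,\tau_1]}/\tau_1-\chi_{[\tau_1,T]}/(T-\tau_1)\big)\alpha$, and its second part is void.

If $f_1/f_2$ is not constant on $[0,1]$, then $Y=f_2(\bar x)f_1-f_1(\bar x)f_2$ has a simple zero at $\bar x$ for some $\bar x\in(0,1)$. By Lemma 2.4 and Theorem 3.3, the least feasible tolerance is $O(\Delta^k)$ for every $k$.

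If instead $f_1\equiv1$ and $f_2\equiv2$, the velocity at the first upshift lies in $\Delta\mathbb Z$. For odd $N$ this forces $\delta\ge\Delta/2$. In this example, the high order is due to the failure of the modes to commute.

The next examples show the limits of Theorem 3.3. The first three use

$$\dot x_1=1,\qquad \dot x_2=\pm a(x_1),\qquad x(0)=0,\qquad x_2(1)=0,\qquad \alpha\equiv(\tfrac12,\tfrac12).$$

Here (R$_j$) holds if and only if $a^{(j-1)}\not\equiv0$ on $[0,1]$.

**Example 4.1** (The order is sharp). For $a(s)=ks^{k-1}$, the conditions (R$_1$), …, (R$_k$) hold. The number $N^kx_2(1)=\sum_{\nu=1}^N\pm(\nu^k-(\nu-1)^k)$ is an integer with the parity of $N$. Hence $\delta\ge\Delta^k$ for odd $N$.

**Example 4.2** (General grids). For $a(s)=e^s$, all (R$_j$) hold. Choose the grid such that $a$ has the integral $(e-1)/N$ on each interval. For odd $N$ we get $\delta\ge(e-1)/N$, which is at least the maximal interval length.

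**Example 4.3** (No rate beyond all orders). Let $\varepsilon_N>0$ satisfy $N^k\varepsilon_N\to0$ for all $k$. Set $a(s)=\sum_{j\ge1}js^{j-1}/b_j$ with strictly increasing powers of two $b_j$. For odd $N$, the terms with $j\le k$ contribute an odd multiple of $1/(b_kN^k)$ to $x_2(1)$. The others contribute at most $2/b_{k+1}$ in modulus.

Given $b_k$, choose an odd $N_k>N_{k-1}$ with $2b_kN_k^k\varepsilon_{N_k}\le1$, and then $b_{k+1}\ge4b_kN_k^k$. The function $a$ is entire and all (R$_j$) hold, but $\delta\ge\varepsilon_N$ for every $N=N_k$.

**Example 4.4** (Sliding). Let $f_\pm=\pm1$, $c_\pm=\mp x$, and $x_0=0$. The control $\alpha\equiv(\frac12,\frac12)$ is feasible and violates Assumption 2.2 (2). Every binary control needs $\delta\ge\Delta$ on the first interval.

## 5. Proof of Theorem 3.1

We pass to a discrete view in Section 5.1 and explain the idea in Section 5.2. Section 5.3 states an existence result. Section 5.4 prepares the rounded control, and Section 5.5 corrects it. We assume $m\ge1$, since Proposition 1.1 suffices otherwise. All states are bounded, so in Sections 5 and 6 we may assume that the $f_i$ have compact support.

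**5.1. A Discrete View.** We identify $\omega\in\Omega_N$ with a word $w\in[M]^N$ and set

$$F(w):=\big(\psi_l(x_w(n_l\Delta))\big)_{l\in[m]} .$$

For a word $\mathsf a$, let $E^h_{\mathsf a}$ be the diffeomorphism obtained by following the modes in $\mathsf a$ from left to right, each for time $h$. Let $\mathsf a^{(Q)}$ be the word in which every letter of $\mathsf a$ is repeated $Q$ times. Then $E^\Delta_{\mathsf a^{(Q)}}=E_{\mathsf a}^{Q\Delta}$.

**5.2. Key Idea.** Swapping two adjacent letters moves the state by about $\Delta^2$ times a bracket. Suitable permutations of longer subwords move it by about $\Delta^j$ times a bracket of length $j$. The word has room for a multiple of $1/\Delta$ such permutations, so together they can cancel a residual of order $\Delta^{j-1}$.

Their total effect must also exceed the constant in that residual. We achieve this by stretching. Repeating each letter $Q$ times multiplies the effect by $Q^j$, but the required space only by $Q$.

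**5.3. A Technical Proposition.**

**Definition 5.1.** *An* exchange of order $j$ over $S$ *is a pair $(\mathsf a,\mathsf b)$ of words with letters in $S$ such that*

$$E^h_{\mathsf a}(y)-E^h_{\mathsf b}(y)=h^jX(y)+O(h^{j+1})$$

*holds uniformly in $y$ for a smooth vector field $X$, called the* field *of the exchange. For $j=1$ we require that $\mathsf a$ and $\mathsf b$ are single letters. For $j\ge2$ we require that $\mathsf a$ is a permutation of $\mathsf b$.*

**Proposition 5.2.** *The linear span of the fields of the exchanges of order $j$ over $S$ contains $\mathcal B_j(S)$.*

The proof is found in Section 6.1.

**5.4. Preparations.** The following parameters depend on $\alpha$ and $k$, but not on $N$ or on the sequence $(\alpha^N)$.

*Directions.* Condition (R$_j$) is unaffected by removing a null set of times. By Proposition 5.2, we can therefore choose for $j\in[k]$ and $\nu\in[m]$ pairwise distinct Lebesgue points $t_{j\nu}\in(0,T)\setminus\{\tau_1,\dots,\tau_m\}$ of $\alpha$, and exchanges $(\mathsf a_{j\nu},\mathsf b_{j\nu})$ of order $j$ over $S(t_{j\nu})$ with fields $X_{j\nu}$, such that

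$$g_{j\nu}:=P(t_{j\nu})X_{j\nu}(x(t_{j\nu})),\qquad\nu\in[m],$$

is a basis of $\mathbb R^m$ for each $j$. We choose $\gamma>0$ such that

$$\max_\nu|\lambda\cdot g_{j\nu}|\ge4\gamma|\lambda|\quad\text{for all }\lambda\in\mathbb R^m,\ j\in[k]. \tag{5.1}$$

We set $\Gamma:=\max_{j,\nu}|g_{j\nu}|+2\gamma$ and $\Lambda:=\Gamma^2/(2\gamma)\ge\gamma$. Let $\ell$ be the maximal length of the chosen words, and let $\mu$ be the smallest positive entry of the vectors $\alpha(t_{j\nu})$.

*Windows.* We choose disjoint compact intervals $I_{j\nu}\subset(0,T)$ of positive length, centered at $t_{j\nu}$ and containing no $\tau_l$, such that

$$|P(t)X_{j\nu}(x(t))-g_{j\nu}|\le\gamma\ \text{ on } I_{j\nu},\qquad \int_{I_{j\nu}}\|\alpha-\alpha(t_{j\nu})\|_1\,\mathrm dt\le\frac{\mu}{16}|I_{j\nu}| . \tag{5.2}$$

*Scales.* We set $c_0:=\mu\min_{j,\nu}|I_{j\nu}|/(32\ell)$ and choose positive integers

$$Q\ge\frac{\Lambda}{\gamma c_0},\qquad L\ge\frac{\max\{4M,\ 8\ell Q^{k-1}\}}{\mu}.$$

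Finally, we set $Q_j:=Q^{j-1}$. On the $N$-th grid, the step size of stage $j$ is $s_j:=(Q_j\Delta)^j$.

Let $w^0$ be the output of SUR-SOS-VC for $\alpha^N$. We group the grid intervals inside each window into consecutive *blocks* of $L$ intervals and ignore the remainder. A *slot of type* $(j,\nu,+)$ is a designated copy of $\mathsf b_{j\nu}^{(Q_j)}$ inside a block of $I_{j\nu}$. *Using* the slot means replacing it by $\mathsf a_{j\nu}^{(Q_j)}$. For the type $(j,\nu,-)$ the two words change roles.

**Lemma 5.3.** *For large $N$, the letters of $w^0$ can be permuted within blocks such that the resulting word has at least $c_0/(Q_j\Delta)$ slots of each type $(j,\nu,\pm)$, all pairwise disjoint. If a block of $I_{j\nu}$ contains a slot, then $\alpha_i^N$ has a positive integral over it for all $i\in S(t_{j\nu})$.*

*Proof.* We call a block of $I_{j\nu}$ rich if the integral of $\|\alpha^N-\alpha(t_{j\nu})\|_1$ over it is at most $\mu L\Delta/2$. For large $N$, the integral over the whole window is at most $\mu|I_{j\nu}|/8$ by (5.2). The blocks that are not rich thus have total length at most $|I_{j\nu}|/4$. Hence there are at least $|I_{j\nu}|/(2L\Delta)$ rich blocks for large $N$.

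Let $i\in S(t_{j\nu})$. Over a rich block, $\alpha^N_i$ has an integral of at least $\mu L\Delta/2$. By Proposition 1.1, the letter $i$ occurs there at least $\mu L/2-M\ge\mu L/4$ times. The word $\mathsf a_{j\nu}^{(Q_j)}\mathsf b_{j\nu}^{(Q_j)}$ has length at most $2\ell Q_j$. We can therefore permute the block such that it starts with

$$\Big\lfloor\frac{\mu L}{8\ell Q_j}\Big\rfloor\ge\frac{\mu L}{16\ell Q_j}$$

copies of this word. Multiplying by the number of rich blocks gives the claim. ∎

**Lemma 5.4.** *Let $K>0$. For large $N$ the following holds for every word $w$ with $d(w,\alpha^N)\le K\Delta$. If $w'$ arises from $w$ by using a slot of type $(j,\nu,\pm)$, then*

$$|F(w')-F(w)\mp s_jg_{j\nu}|\le2\gamma s_j .$$

*Proof.* Let the slot occupy $[t,t']$. The states agree at $t$. At $t'$ they differ by $\pm s_jX_{j\nu}(x_w(t))+O(\Delta^{j+1})$, and afterwards they follow the same control. The flows of all controls have uniformly bounded second derivatives. If $\tau_l$ lies after the window, we thus obtain

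$$F_l(w')-F_l(w)=\pm s_j\nabla\psi_l(x_w(n_l\Delta))^\top\Phi_w(n_l\Delta,t')X_{j\nu}(x_w(t))+O(\Delta^{j+1}).$$

If $\tau_l$ lies before the window, the difference is zero, and so is the $l$-th row of $P(t)$.

We have $d(w,\alpha)\le K\Delta+\|\alpha^N-\alpha\|_{L^1}\to0$ and $n_l\Delta\to\tau_l$. Lemma A.1 gives

$$F(w')-F(w)=\pm s_j\big(P(t)X_{j\nu}(x(t))+o(1)\big)$$

uniformly in $w$ and in the slot. The claim follows from (5.2). ∎

**5.5. Establishing the Order $k$.**

> **Algorithm 5.1** Sum-up rounding with exchanges
>
> **Input:** $\alpha^N$, the indices $n_l$, and the parameters of Section 5.4.
>
> 1. Compute $w^0$ with SUR-SOS-VC and let $w$ be the word of Lemma 5.3.
> 2. For $j=1,\dots,k$, repeat the following while $|F(w)|>\Lambda s_j$:
>    - Choose $\nu\in[m]$ and a sign $\sigma$ that minimize $\sigma\,g_{j\nu}\cdot F(w)$.
>    - Update $w$ by using a slot of type $(j,\nu,\sigma)$ that has not been used yet.
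> 3. Return $w$.

*Proof of Theorem 3.1.* After step 1 we have $d(w,\alpha^N)\le(M+L)\Delta$. Lemma A.1 and $|n_l\Delta-\tau^N_l|\le\Delta$ give $|F(w)|\le C_0\Delta$, where $C_0$ depends only on the problem data and $L$. We set

$$K:=\max\{M+L+C_0/\gamma,\ \Lambda Q_k^k\}.$$

A slot of order one changes a single letter. A slot of higher order only permutes letters within a block. Hence $d(w,\alpha^N)\le K\Delta$ holds, and Lemma 5.4 applies, as long as at most $C_0/\gamma$ slots of order one have been used.

Consider an update from $w$ to $w'$ in stage $j$. By (5.1), Lemma 5.4, and $|F(w)|>\Lambda s_j$,

$$|F(w')|^2\le|F(w)|^2-4\gamma s_j|F(w)|+\Gamma^2s_j^2\le|F(w)|^2-2\gamma s_j|F(w)|\le(|F(w)|-\gamma s_j)^2 .$$

Every update thus reduces $|F|$ by at least $\gamma s_j$, and an update is requested only if $|F|>\gamma s_j$. A stage that starts with $|F|\le R$ therefore requests at most $R/(\gamma s_j)$ slots.

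In stage one these are at most $C_0/\gamma$ slots. They are available for large $N$, and this bound justifies the use of Lemma 5.4 by induction over the updates. A stage $j\ge2$ starts with $|F|\le\Lambda s_{j-1}$ and requests at most

$$\frac{\Lambda s_{j-1}}{\gamma s_j}=\frac{\Lambda}{\gamma Q_j^2\Delta}\le\frac{c_0}{Q_j\Delta}$$

slots. They are available by Lemma 5.3.

The algorithm therefore stops after $O(N)$ updates with $|F(w)|\le\Lambda s_k\le K\Delta^k$. This proves claims (1) and (2). Claim (3) follows from the support property in Proposition 1.1 and the last statement of Lemma 5.3, because no letter leaves its block. Claim (4) holds because all changes take place inside the windows. ∎

## 6. Constructions

**6.1. Construction of Exchanges.**

*Proof of Proposition 5.2.* The pair $(i,i')$ is an exchange of order one with field $f_i-f_{i'}$.

Let $(\mathsf a,\mathsf b)$ be an exchange of order $j$ with field $X$, and let $\mathsf z$ be the empty word or a letter of $S$. We set $H:=(E^h_{\mathsf b})^{-1}\circ E^h_{\mathsf a}$ and $W:=E^h_{\mathsf z}\circ E^h_{\mathsf b}$. Both maps are smooth in $(h,y)$, so

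$$H=\mathrm{id}+h^jX_h,\qquad W=\mathrm{id}+hY_h$$

with $X_h$ and $Y_h$ smooth in $(h,y)$. Here $X_0=X$, and $Y_0$ is the sum of the fields $f_i$ over the letters of $\mathsf{bz}$. Taylor's formula gives

$$
\begin{aligned}
W(H(y))-H(W(y))&=h\big(Y_h(y+h^jX_h(y))-Y_h(y)\big)-h^j\big(X_h(y+hY_h(y))-X_h(y)\big)\\
&=h^{j+1}[X,Y_0](y)+O(h^{j+2}).
\end{aligned}
$$

Moreover,

$$E^h_{\mathsf{azb}}=E^h_{\mathsf b}\circ W\circ H,\qquad E^h_{\mathsf{bza}}=E^h_{\mathsf b}\circ H\circ W,\qquad DE^h_{\mathsf b}=I+O(h).$$

Thus $(\mathsf{azb},\mathsf{bza})$ is an exchange of order $j+1$ with field $[X,Y_0]$. The fields obtained for $\mathsf z=i$ and for the empty word differ by $[X,f_i]$. The claim follows by induction and linearity. ∎

**6.2. Construction of a Probing Control.** The next lemma converts a long bracket at one point into brackets of every shorter length along a short arc.

**Lemma 6.1.** *Let $\emptyset\ne S\subset[M]$ and $\bar k\in\mathbb N$. There is a piecewise constant relaxed control $\beta$ on $[0,1]$, with $\beta_i>0$ exactly for $i\in S$, that has the following property for every $\kappa>0$ and all $\varepsilon<\varepsilon_0(\kappa)$.*

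*Let $y$ and a row vector $p\neq0$ solve*

$$\dot y=\sum_i\beta_i(t/\varepsilon)f_i(y),\qquad \dot p=-p\sum_i\beta_i(t/\varepsilon)Df_i(y)\qquad\text{on }[0,\varepsilon].$$

*Suppose that $|p(0)Z(y(0))|\ge\kappa|p(0)|$ for some $Z\in\mathcal B_{k'}(S)$ with $k'\le\bar k$. Then for every $j\le k'$ there is $X\in\mathcal B_j(S)$ such that $pX(y)\not\equiv0$ on $[0,\varepsilon]$.*

*Proof.* For tuples $I=(i_1,\dots,i_s)$ in $S$ we define the iterated integrals

$$W_\emptyset=1,\qquad W_I(t)=\int_0^t\beta_{i_1}W_{(i_2,\dots,i_s)}\,\mathrm dt'.$$

We first choose $\beta$ such that the functions $W_I$ with $|I|\le\bar k$ are linearly independent.

Let $\mathcal A$ be the algebra of noncommutative polynomials in symbols $Y_i$, $i\in S$, truncated above degree $\bar k$. Set $Y(\beta)=\sum_i\beta_iY_i$. The curve $W=\sum_IW_IY_{i_1}\cdots Y_{i_s}$ solves $\dot W=Y(\beta)W$. Among all piecewise constant controls with the required signs on intervals $[0,b]$, we take one for which the span $V$ of this curve has maximal dimension.

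No continuation of the control enlarges $V$. Hence $V$ contains $e^{t_sY(\beta^s)}\cdots e^{t_1Y(\beta^1)}W(b)$ for all permitted values $\beta^1,\dots,\beta^s$ and all $t_1,\dots,t_s\ge0$. Differentiation at zero shows that $Y(\beta^s)\cdots Y(\beta^1)W(b)\in V$. The permitted values span $\mathbb R^S$ and $W(b)$ is invertible, so $V=\mathcal A$. This is the desired independence, and it is preserved when $[0,b]$ is rescaled to $[0,1]$.

For every field $X$ we have $\frac{\mathrm d}{\mathrm dt}\,pX(y)=-\sum_i\beta_i(t/\varepsilon)\,p[X,f_i](y)$. With $X_I:=[\dots[X,f_{i_1}],\dots,f_{i_s}]$, iteration gives

$$(pX(y))(\varepsilon t)=\sum_{|I|\le\bar k}(-\varepsilon)^{|I|}W_I(t)\,p(0)X_I(y(0))+O(\varepsilon^{\bar k+1}|p(0)|).$$

We write $Z=X_I$ with $X\in\mathcal B_j(S)$ and $|I|=k'-j$. By linear independence, the supremum norm of the sum is at least a constant multiple of $\kappa\varepsilon^{\bar k}|p(0)|$. This exceeds the remainder for small $\varepsilon$. ∎

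**6.3. Construction of Strictly Feasible Controls.**

*Proof of Proposition 3.2.* We choose variations $v^{\pm l}$ with $\Psi'v^{\pm l}=\pm e_l$. For $\zeta\in\mathbb R^m$ with $|\zeta|\le\theta^{3/2}$ we set

$$v(\zeta):=\sum_l\big(\zeta_l^+v^{+l}+\zeta_l^-v^{-l}\big),\qquad u:=\alpha+\theta v^0+v(\zeta),$$

where $\zeta_l^\pm$ are the positive and negative parts. For small $\theta$ we have $u\ge0$, $\|u(s)\|_1=1+O(\theta)$, and $\int_0^T\|u\|_1\,\mathrm ds=T$.

*Probing arcs.* This step is needed only for claim (4). By (H$_k$) there are distinct times $t_\nu\in(0,T)\setminus\{\tau_1,\dots,\tau_m\}$ and fields $Z_\nu\in\mathcal B_{k_\nu}(A(t_\nu))$ with $k_\nu\ge k$ such that the vectors $P(t_\nu)Z_\nu(x(t_\nu))$, $\nu\in[m]$, form a basis. We fix disjoint intervals $I_\nu=[t_\nu,t_\nu+\varepsilon_1]$ that contain no $\tau_l$ and on which $c_i(x)>0$ for all $i\in A(t_\nu)$.

On $[t_\nu,t_\nu+\theta^2]$ we replace $u$ by the rescaled control of Lemma 6.1 for $S=A(t_\nu)$, $\bar k=k_\nu$, and $\varepsilon=\theta^2$. Elsewhere we multiply $u$ by the factor $1+O(\theta^3)$ that restores $\int_0^T\|u\|_1\,\mathrm ds=T$. These changes are $O(\theta^2)$ in $L^1$ and depend continuously on $\zeta$.

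*Equality constraints.* The solution of $y'=\sum_iu_if_i(y)$, $y(0)=x_0$, satisfies

$$y=x+\theta y_{v^0}+y_{v(\zeta)}+O(\theta^2)$$

uniformly. Hence $G(\zeta):=(\psi_l(y(\tau_l)))_{l\in[m]}=\zeta+O(\theta^2)$. For small $\theta$, the continuous map $\zeta\mapsto\zeta-G(\zeta)$ sends the ball of radius $\theta^{3/2}$ into itself. Brouwer's theorem yields a zero $\zeta=O(\theta^2)$ of $G$, which we fix.

*Mixed constraints.* Let $\mathcal T_i$ be the union of the supports of $\alpha_i$, $v_i^0$, and the $v_i^{\pm l}$, and of the intervals $I_\nu$ with $i\in A(t_\nu)$. This compact set does not depend on $\theta$ and contains $\operatorname{supp}u_i$. We have $c_i(x)\ge0$ on $\mathcal T_i$, and $c_i(x)>0$ on $\mathcal T_i\setminus\operatorname{supp}\alpha_i$. Each component satisfies

$$c_{i,p}(y)=c_{i,p}(x)+\theta\,\nabla c_{i,p}(x)\cdot y_{v^0}+O(\theta^2).$$

By Assumption 2.2 (2) and compactness, $c_i(y)\ge c\theta$ holds at all points of $\mathcal T_i$ at distance at least $\rho/2$ from $\tau_1,\dots,\tau_q$.

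Now let $s\in\mathcal T_i$ with $|s-\tau_l|\le3\rho$ for some $l\in[q]$. Then $c_i(x(s))\ge0$ forces either $i\in S_l^-$ and $s\le\tau_l$, or $i\in S_l^+$ and $s\ge\tau_l$. Thus $\psi_l(y)$ increases strictly on this interval. It vanishes at $\tau_l$, so $c_i(y(s))>0$ unless $s=\tau_l$.

*Time change.* We set $t(s):=\int_0^s\|u\|_1$ and define $\alpha^\theta(t(s)):=u(s)/\|u(s)\|_1$ and $\tau_l^\theta:=t(\tau_l)$. Then $\alpha^\theta$ is a relaxed control on $[0,T]$ with state $x^\theta(t(s))=y(s)$. Since $t'=1+O(\theta)$, feasibility and claims (1) and (3) follow.

The identity $\int_0^{t(s)}\alpha^\theta=\int_0^su$ gives $d(\alpha^\theta,\alpha)\le C\theta$. Convergence in $L^1$ follows by approximating $\alpha$ with continuous functions. This proves claim (2).

*Bracket conditions.* Let $P^\theta$ be the sensitivity matrix of $\alpha^\theta$. The vectors $P^\theta(t(t_\nu))Z_\nu(y(t_\nu))$ converge to the basis chosen above. Hence there is $\kappa>0$ with the following property for all small $\theta$: for each $\lambda\ne0$, the function $p(s)=\lambda^\top P^\theta(t(s))$ satisfies the hypothesis of Lemma 6.1 on one of the probing arcs.

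On that arc, the used modes are exactly those in $A(t_\nu)$. For each $j\le k$, the lemma gives $X\in\mathcal B_j(A(t_\nu))$ such that the continuous function $pX(y)$ is not identically zero. This proves (R$_j$) for $\alpha^\theta$. ∎

## 7. Proof of Theorem 3.5

**7.1. Every Order.** Here $q=0$, $P(t)=\Phi(T,t)$, and $A(t)=[M]$. Let $\mathcal R^\circ$ be the set of terminal states of relaxed controls that satisfy (R$_1$).

For such a control $\alpha$, we choose sums $v^l$ of variations $\varphi\,\alpha_i\alpha_{i'}(e_i-e_{i'})$ with $\Psi'v^l=e_l$. For small $\zeta$, the functions $\alpha+\sum_l\zeta_lv^l$ are relaxed controls. By the inverse function theorem, their terminal states cover a neighborhood of $x(T)$. They still satisfy (R$_1$), because this condition means that

$$\int_0^T\sum_{i,i'}\alpha_i\alpha_{i'}\,\big|\lambda^\top P\,(f_i-f_{i'})(x)\big|^2\,\mathrm dt$$

is positive definite in $\lambda$. Hence $\mathcal R^\circ$ is open.

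Given any relaxed control, we replace it on $[0,\varepsilon]$ by the rescaled control of Lemma 6.1 for $S=[M]$. We take $\bar k$ so large that the brackets of length at most $\bar k$ span $\mathbb R^n$ at $x_0$. For small $\varepsilon$ the new control satisfies (R$_1$), and its terminal state has moved by $O(\varepsilon)$. Hence $\mathcal R^\circ$ is dense in $\mathcal R$.

Finally, (R$_1$) gives Assumption 2.2. Condition (H$_k$) holds because $\mathcal L_k(x(t))=\mathbb R^n$ for small $t$. Theorem 3.3 (2) proves the first claim.

**7.2. The Nilpotent Obstruction.** For the second claim we may assume $k\ge2$. We show that $\mathcal R_N$ lies in polynomially many submanifolds of positive codimension.

*An invariant foliation.* By Nagano's theorem [13], $\mathbb R^n$ is partitioned into maximal connected integral manifolds of the analytic Lie algebra $\operatorname{Lie}([M])$. Let $O$ be the one through $x_0$. By uniqueness of solutions, the compact set $\mathcal K$ of all points on relaxed trajectories lies in $O$. If $\dim O<n$, then $\mathcal K$ is a compact null set and the claim is immediate. We thus assume that $O$ is open.

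Let $\varphi_t$ be the local flow of some $f_i$, and let $X\in\mathcal L_k([M])$. The curve $t\mapsto D\varphi_t(y)^{-1}X(\varphi_t(y))$ is analytic, and all its derivatives at zero lie in $\mathcal L_k(y)$. Hence the flows preserve the distribution $y\mapsto\mathcal L_k(y)$. They connect any two points of $O$ by the Chow–Rashevskii theorem, so the distribution has a constant codimension $n'\ge1$ on $O$. It is also involutive.

By the Frobenius theorem, every point of $O$ lies in a coordinate box $U$ whose projection $\pi$ onto the first $n'$ coordinates satisfies $\ker D\pi(y)=\mathcal L_k(y)$. By invariance, the $f_i$ project to fields $\bar f_i$ on $\pi(U)$. All brackets of length at least $k$ of the $\bar f_i$ vanish.

*Counting in one box.* Let $\mathbb G$ be the simply connected free nilpotent Lie group of step $k-1$ with generators $Y_1,\dots,Y_M$. By Lie's theorem, see [15], the homomorphism $Y_i\mapsto\bar f_i$ integrates to a local action of $\mathbb G$.

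Every point of $U$ therefore has an open neighborhood $V$, a compact subbox $U'$ with $V\subset U'\subset U$, and a time $b>0$ with the following property. If $y\in V$ and the word $\mathsf a=i_1\dots i_s$ satisfies $s\Delta\le b$, then $E^\Delta_{\mathsf a}(y)\in U'$, and $\pi(E^\Delta_{\mathsf a}(y))$ depends only on $\pi(y)$ and on

$$\exp(\Delta Y_{i_1})\cdots\exp(\Delta Y_{i_s})\in\mathbb G. \tag{7.1}$$

The product (7.1) depends only on the element that $\mathsf a$ represents in the discrete free nilpotent group of step $k-1$ on $M$ generators. Finitely generated nilpotent groups have polynomial growth [21]. Thus (7.1) takes at most $CN^{\kappa_1}$ values for $s\le N$, with $C$ and $\kappa_1$ independent of $N$.

*Passing between boxes.* We cover $\mathcal K$ by finitely many such sets $V$ and take the smallest $b$. There is $\eta>0$ with two properties.

- Every subset of $\mathcal K$ of diameter at most $\eta$ lies in one of the sets $V$.
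- If $|y-y'|\le\eta$, both points lie in two of the boxes $U'$, and their projections agree in the first box, then they also agree in the second.

For the second property, note that the coordinate segment from $y$ to $y'$ in the first box is tangent to the distribution and has length $O(\eta)$. It therefore stays in the second box $U$.

We partition $\mathcal K$ into finitely many cells of diameter at most $\eta$ and assign to each cell a set $V$ that contains it. For large $N$, we divide $[0,T]$ at grid points into a bounded number of pieces of length at most $b$. For $w\in\Omega_N$, we record the cells that contain its states at the division points, together with the products (7.1) of its pieces. There are at most $CN^{\kappa_2}$ different records.

Consider two words with the same record. By induction over the pieces, their states at each division point have the same projection in the box assigned to their common cell. Hence $\mathcal R_N$ is contained in at most $CN^{\kappa_2}$ sets of the form $U'\cap\pi^{-1}(\xi)$.

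The $\varepsilon$-neighborhood of each of these sets has measure $O(\varepsilon)$. With $\kappa=\kappa_2+2$, the set $\{z:\operatorname{dist}(z,\mathcal R_N)<N^{-\kappa}\}$ therefore has measure $O(N^{-2})$. The Borel–Cantelli lemma proves the second claim. ∎

## 8. Concluding Remarks

Under Assumptions 2.1 and 2.2 and the bracket conditions, the linear control deviation of sum-up rounding does not limit the attainable feasibility on equidistant grids. Changing a bounded number of intervals and permuting modes within blocks of bounded length reduces the residuals of the equality constraints to any prescribed order.

The results have limits. The constants depend on the relaxed control and on $k$, and the error in the objective is controlled only through the state error. Example 4.4 shows that sliding along a common boundary of two admissible regions can force first order. The converse in Theorem 3.5 is proved only for a fully prescribed terminal state without mixed constraints. Example 4.3 excludes a uniform rate beyond all orders for analytic data, and we leave open which rate holds for polynomial vector fields.

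## Appendix A. An Elementary Estimate

The estimate for the state is due to [17]. We include the short argument.

**Lemma A.1.** *There is $C$ such that all relaxed controls $\beta,\beta'$ satisfy*

$$\|x_\beta-x_{\beta'}\|_\infty+\|\Phi_\beta-\Phi_{\beta'}\|_\infty\le C\,d(\beta,\beta').$$

*Proof.* We write

$$x_\beta(t)-x_{\beta'}(t)=\int_0^t\sum_i\beta_i\big(f_i(x_\beta)-f_i(x_{\beta'})\big)\,\mathrm ds+\int_0^t\sum_i(\beta_i-\beta_i')f_i(x_{\beta'})\,\mathrm ds .$$

The functions $f_i(x_{\beta'})$ are uniformly bounded and uniformly Lipschitz in time. Integration by parts bounds the second integral by a multiple of $d(\beta,\beta')$, and Gronwall's lemma gives the estimate for the states. The same argument applies to the smooth system satisfied by $(x_\beta,\Phi_\beta(\cdot,0),\Phi_\beta(0,\cdot))$, whose solutions are uniformly bounded. The claim follows from $\Phi_\beta(t,s)=\Phi_\beta(t,0)\Phi_\beta(0,s)$. ∎
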